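# Optimal degree-free multinomial approximation of Lorentzian count laws

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how closely the trace and the operator norm of the covariance deficit $D$ tie a homogeneous Lorentzian count law to its matching multinomial law. The squared Hellinger distance is at most $C\operatorname{tr}D/\log(e/\|D\|)$, and the total-variation distance is at most $\frac72\operatorname{tr}D$. The constants are independent of the degree $k$, the number $m$ of categories and the smallest category probability. The previous bound was of order $\log k\cdot\operatorname{tr}D$. Thus the logarithmic loss in the degree disappears, and small eigenvalues bring a logarithmic gain, as in the Kahn–Kalai–Linial theorem. The gain is optimal: among laws with $\|D\|\le\lambda$, the largest squared Hellinger distance has order $\min\{1,m\lambda/\log(e/\lambda)\}$. The main step bounds the matrix entropy of the predictive label law by the trace norm of its increments, through a recursion over dyadic block lengths. Consequences include a multivariate Poisson approximation theorem for ultra-log-concave laws and the minimax rate for testing multinomiality with a supplied mean.

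**Keywords.** Lorentzian polynomials; covariance deficit; multinomial approximation; Poisson approximation; matrix entropy; influence inequalities.
**2020 Mathematics Subject Classification.** Primary 60E15; Secondary 62E17, 60G42.

## 1 Introduction

Distribute $k$ balls at random among $m$ categories, and let $A=(A_1,\dots,A_m)$ be the vector of counts. Put $q=\mathbb EA/k$ and $Q=\operatorname{diag}(q)$, discarding categories of mean zero. The normalized covariance deficit is

$$D=I-\sqrt q\sqrt q^{\,T}-\frac1kQ^{-1/2}\operatorname{Cov}(A)Q^{-1/2}.$$

It vanishes for the multinomial law $\operatorname{Mult}(k,q)$. When the generating polynomial of $A$ is Lorentzian in the sense of Brändén and Huh [5], one has [22, Lemma 3.1]

$$0\preceq D\preceq I,\qquad \operatorname{tr}D\le\min\{k,m\}-1. \tag{1}$$

The matrix $D$ records only the dependence between two balls, and Schubr [22] showed that it can be estimated in operator norm from a number of counts that does not depend on $k$. We study how much it says about all $k$ balls together.

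For independent balls this is a classical subject, developed by Barbour and Hall [4], Ehm [11] and Roos [18, 19]. For real-stable laws, Schubr [21, Theorem 1.3] bounds the total-variation distance to $\operatorname{Mult}(k,q)$ by $\operatorname{tr}D$. For general Lorentzian laws, [22, Theorem 7.1] bounds relative entropy by $h_k\operatorname{tr}D$ and total variation by $(2h_k-1)\operatorname{tr}D$, where $h_k=\log k+O(1)$. The factor $\log k$ is necessary for relative entropy [22, Proposition 7.4]. The inequalities of Lee and Seo [16], Kortchemski [15] and Ercan [12] compare the entropies of subsamples of different sizes, and do not involve $D$ as an upper bound.

The continuous counterpart concerns measures that are more log-concave than the Gaussian. De Philippis and Figalli [10] and Courtade and Fathi [8] prove stability estimates for them in Wasserstein distance. For a Gaussian conditioned on a symmetric convex set, the deficit is proportional to the matrix of convex influences of De, Nadimpalli and Servedio [9]. Their Theorem 26 is an analogue of the Kahn–Kalai–Linial theorem [14], with the square root of a logarithm as its gain. Its proof uses Gaussian isoperimetry and the inradius of the set.

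**The strength of a deficit certificate.** These results leave the following question.

> *Question.* Does $D$ control the distance of a Lorentzian count law from $\operatorname{Mult}(k,q)$ uniformly in the degree? If so, how small must $D$ be?

Theorems 2.1 and 2.2 answer the first part. Together with Proposition 8.1 they answer the second for the operator norm: a bound $\|D\|\le\lambda$ forces convergence to the multinomial law, uniformly in $k$, exactly when $\lambda=o((\log m)/m)$. The bound of [22] requires $\lambda=o(1/(m\log k))$. In particular, convergence can be certified even when $\operatorname{tr}D$ tends to infinity.

Like [22, Section 7], we reveal the balls one at a time and follow the law of the next label. This is a localization scheme in the sense of Chen and Eldan [6], and its covariance recursion is a trickle-down identity [1]. Deriving an influence inequality from an entropy inequality goes back to Rossignol [20] and to Falik and Samorodnitsky [13]. Their arguments use a fixed coordinate system, whereas the predictive law moves in random directions. We therefore use the matrix entropy of a rank-one matrix built from that law, together with Ercan's convexity theorem for matrix-entropy profiles [12]. The new ingredient is Theorem 5.2, which bounds this entropy with no factor depending on the degree.

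## 2 Model and main results

A homogeneous polynomial with nonnegative coefficients is Lorentzian if it and each of its nonzero partial derivatives, of every order, are log-concave on the positive orthant [5, Theorem 2.30]. Throughout, $p(z)=\mathbb Ez^A$ is Lorentzian of degree $k\ge2$.

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. The letters $C$ and $c$ denote positive absolute constants. The Hellinger distance is defined by $\mathrm H^2(\mu,\nu)=1-\sum_a\sqrt{\mu(a)\nu(a)}$. It is a metric, and

$$\mathrm H^2\le\mathrm{TV}\le\sqrt2\,\mathrm H,\qquad 2\mathrm H^2\le\mathrm{KL}.$$

**Theorem 2.1 (Logarithmic gain).** *Every homogeneous Lorentzian count law satisfies*

$$\mathrm H^2(\mathcal L(A),\operatorname{Mult}(k,q))\le C\,\frac{\operatorname{tr}D}{\log(e/\|D\|)}, \tag{2}$$

*where the right side is zero if $D=0$.*

**Theorem 2.2 (Degree-free total variation).** *Every homogeneous Lorentzian count law satisfies*

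$$\mathrm{TV}(\mathcal L(A),\operatorname{Mult}(k,q))\le\tfrac72\operatorname{tr}D. \tag{3}$$

By (1) and (2), the condition $\|D\|\le e^{-Ck/\varepsilon}$ gives $\mathrm H^2\le\varepsilon$ for any number of categories. So a Lorentzian polynomial whose normalized Hessian at $\mathbf 1$ is exponentially close to rank one is close, in the $\ell^1$ norm of its coefficients, to a power of a linear form. The exponential scale is necessary.

**Remark 2.3 (Binary projective geometries).** Let $A$ be the indicator of a uniform basis of $\mathbb F_2^k$, so that $m=2^k-1$. This law is Lorentzian [5, Theorem 3.10]. All pairs of distinct points are equally likely, so

$$\operatorname{tr}D=k-1,\qquad \|D\|=\frac{k-1}{2^k-2}.$$

Independent uniform points form a basis with probability at most $2^{k-1}/(2^k-1)\le2/3$. Hence $\mathrm H^2>1/6$, and both sides of (2) have order one. Here even $\|D\|_2$ is exponentially small in $k$.

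## 3 Predictive laws and their deficits

Order the balls uniformly, with labels $X_1,\dots,X_k$. Write $\mathbb E_r$ and $\operatorname{Cov}_r$ for conditioning on the first $r$ labels, and put $n_r=k-r$. Let $\pi_r$ be the conditional law of $X_{r+1}$. It is a martingale, and it is a symmetric function of $X_1,\dots,X_r$. For $r\le k-2$, let $J_r$ be the conditional law of $(X_{r+1},X_{r+2})$, and set

$$\Pi_r=\operatorname{diag}(\pi_r),\qquad K_r=\pi_r\pi_r^T-J_r,\qquad \kappa_r(i,j)=\frac{K_r(i,j)}{\pi_r(i)\pi_r(j)}.$$

Inverses and quotients are taken on the support of $\pi_r$.

The generating polynomial of the remaining $n_r$ balls is a normalized partial derivative of $p$, so it is Lorentzian. Their covariance is $n_r(\Pi_r-\pi_r\pi_r^T)-n_r(n_r-1)K_r$, and their deficit is

$$D_r=(n_r-1)\Pi_r^{-1/2}K_r\Pi_r^{-1/2}.$$

By (1), $K_r\succeq0$ and $\|D_r\|\le1$. Also $K_r\mathbf 1=0$. Since $J_r$ is nonnegative, $\kappa_r(i,i)\le1$, and positive semidefiniteness gives $|\kappa_r|\le1$. At the last step we use the convention $K_{k-1}=K_{k-2}+\operatorname{Cov}_{k-2}(\pi_{k-1})$.

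**Lemma 3.1 (Covariance recursion).** *For $r\le k-2$,*

$$\pi_{r+1}(j)=\pi_r(j)\big(1-\kappa_r(X_{r+1},j)\big),\qquad \operatorname{Cov}_r(\pi_{r+1})=K_r\Pi_r^{-1}K_r\preceq\frac{\|D_r\|}{n_r-1}K_r. \tag{4}$$

*For $r\le s\le k-1$,*

$$\mathbb E_rK_s=K_r+\operatorname{Cov}_r(\pi_s)\preceq\frac{n_r}{n_s}K_r. \tag{5}$$

*Proof.* If $X_{r+1}=i$, then $\pi_{r+1}=J_re_i/\pi_r(i)$. This and $D_r^2\preceq\|D_r\|D_r$ give (4). By exchangeability $J_r$ is a martingale, so $\mathbb E_rK_{r+1}=K_r+\operatorname{Cov}_r(\pi_{r+1})\preceq(n_r/n_{r+1})K_r$. Iterate. □

The covariance bound in (5) is [22, Proposition 7.3]. We now measure everything against the initial mean. Put

$$M_r=Q^{-1/2}(\pi_r-q),\qquad g_r=\mathbb E_r|M_{r+1}-M_r|^2,$$

$$W_r=\tfrac32\operatorname{tr}(Q^{-1}K_r)+\tfrac12|M_r|^2,\qquad Y_r=n_rW_r.$$

Thus $(k-1)W_0=\frac32\operatorname{tr}D$.

**Lemma 3.2 (A scalar majorant).** *For $r\le s\le k-1$ one has $\mathbb E_rY_s\le2Y_r$. For $r\le k-2$,*

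$$\mathbb E_rW_{r+1}=W_r+2g_r,\qquad \frac{\operatorname{tr}D_r}{n_r-1}=\operatorname{tr}(\Pi_r^{-1}K_r)\le W_r,\qquad g_r\le\tfrac23W_r^2, \tag{6}$$

*and*

$$|M_{r+1}-M_r|^2\le|M_r|^2+2/n_{r+1}. \tag{7}$$

*Proof.* The bound on $Y_s$ and the first identity follow from (5). Write $x_j=\pi_r(j)/q_j$. For $x\ge0$ and $0\le\kappa\le1$,

$$x\kappa\le\tfrac32x^2\kappa+\tfrac12(1-x)^2.$$

Indeed, this is affine in $\kappa$, and at $\kappa=1$ it says $(1-2x)^2\ge0$. Apply it with $x=x_j$ and $\kappa=\kappa_r(j,j)$, and sum against $q_j$. This proves the trace bound. Equation (4) then gives $g_r\le W_r\operatorname{tr}(Q^{-1}K_r)\le\frac23W_r^2$.

If $X_{r+1}=i$, the left side of (7) is $\sum_jq_jx_j^2\kappa_r(i,j)^2$. Use $x^2\le(x-1)^2+2x$, together with the diagonal entries of (4):

$$\sum_j\pi_r(j)\kappa_r(i,j)^2\le\frac{\|D_r\|}{n_r-1}. \tag{8}$$

□

## 4 The degree-free total-variation bound

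**Lemma 4.1 (One true ball).** *Condition on the first $r\le k-2$ labels, and suppose $\|D_r\|\le1/2$. Form a count from $X_{r+1}$ and $n_r-1$ conditionally independent labels of law $\pi_{r+1}$. Its total-variation distance from $\operatorname{Mult}(n_r,\pi_r)$ is at most $W_r$.*

*Proof.* Write $N=n_r-1$ and $\kappa=\kappa_r$. In this proof, expectations refer to independent labels $x_1,\dots,x_{N+1}$ of law $\pi_r$. With respect to their joint law, a uniform ordering of the new count has density

$$G=\frac1{N+1}\sum_aG_a,\qquad G_a=\prod_{b\ne a}\big(1-\kappa(x_a,x_b)\big).$$

As an operator on $L^2(\pi_r)$, the kernel $\kappa$ annihilates constants and is unitarily equivalent to $D_r/N$. Let $\kappa^{(2)}$ be the kernel of its square. By (8), $|\kappa^{(2)}|\le1/(2N)$. Put

$$f=\mathbb E\kappa(x_1,x_2)^2=\mathbb E\kappa^{(2)}(x_1,x_1)=\|D_r\|_2^2/N^2\le W_r^2.$$

Then $\mathbb EG_1^2=\mathbb E(1+\kappa^{(2)}(x_1,x_1))^N\le1+\frac74Nf$.

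Next evaluate both kernels at $(x_1,x_2)$, and put $s=(N-1)\kappa^{(2)}$. We have $|s|\le1/2$ and $\mathbb Es=\mathbb E\kappa=0$. Taking traces of operator powers gives $\mathbb E\kappa s\ge0$ and $\mathbb Es^2\le f/4$. Therefore

$$\mathbb EG_1G_2=\mathbb E(1-\kappa)^2(1+\kappa^{(2)})^{N-1}\le\mathbb E(1-\kappa)^2\big(1+s+\tfrac34s^2\big)\le1+\tfrac32f+\tfrac34f.$$

It follows that $\mathbb E(G-1)^2\le4f$, and so $\frac12\mathbb E|G-1|\le\sqrt f$. □

**Proposition 4.2 (Conditional approximation).** *For $r\le k-1$, let $\delta_r$ be the total-variation distance between the conditional law of the remaining count and $\operatorname{Mult}(n_r,\pi_r)$. Then $\delta_r\le\frac73(n_r-1)W_r$.*

*Proof.* Put $T_r=(n_r-1)W_r$ and use backward induction, starting from $\delta_{k-1}=0$. There is nothing to prove if $T_r\ge3/7$. Otherwise (6) gives $\|D_r\|\le1/2$ and

$$\mathbb E_rT_{r+1}\le(n_r-2)\big(W_r+\tfrac43W_r^2\big)\le T_r-W_r+\tfrac43T_rW_r\le T_r-\tfrac37W_r.$$

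By convexity of total variation and Lemma 4.1,

$$\delta_r\le\mathbb E_r\delta_{r+1}+W_r\le\tfrac73\mathbb E_rT_{r+1}+W_r\le\tfrac73T_r.\qquad\square$$

*Proof of Theorem 2.2.* Take $r=0$. □

## 5 Matrix entropy of a bounded martingale

Put $\eta(x)=x\log(e/x)$, and let $S(G)=\operatorname{tr}\eta(G)$ for positive semidefinite $G$. The function $S$ is nonnegative and increasing on $0\preceq G\preceq I$. Operator monotonicity of the logarithm gives $S(G+G')\le S(G)+S(G')$. For square matrices $Z,Z'$, define

$$\langle Z,Z'\rangle_G=\int_0^\infty\operatorname{tr}\big[Z^T(G+tI)^{-1}Z'(G+tI)^{-1}\big]\,dt.$$

The squared norm $\|Z\|_G^2=\langle Z,Z\rangle_G$ decreases when $G$ increases, and $\|aZ\|_{aG}^2=a\|Z\|_G^2$ for $a>0$. For symmetric $Z$, it is minus the second derivative of $S$ in the direction $Z$. Hence a finitely valued random $G\succeq0$ with mean $\bar G$ satisfies

$$S(\bar G)-\mathbb ES(G)=\mathbb E\int_0^1(1-s)\,\|G-\bar G\|_{(1-s)\bar G+sG}^2\,ds. \tag{9}$$

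This is Taylor's formula on the range of $\bar G$.

The next lemma is known. Part (a) is a case of [22, Lemma 7.2], and part (b) is [12, Theorem 3.1]. We include short proofs, the second of which is Ercan's.

**Lemma 5.1 (Subsampling inequalities).** *Let a vector $v$ and a positive semidefinite matrix $G$ be symmetric functions of $X_1,\dots,X_R$.*

*(a) For $r<R$, one has $(R-r)\operatorname{Cov}_r(\mathbb E_{r+1}v)\preceq\operatorname{Cov}_r(v)$.*

*(b) The sequence $j\mapsto\mathbb ES(\mathbb E_jG)$ is concave on $\{0,\dots,R\}$.*

*Proof.* For (a) we may take $v$ scalar. Write $h(X_{r+1})=\mathbb E_{r+1}v-\mathbb E_rv$, with conditional variance $V$. The sum $\sum_{a=r+1}^Rh(X_a)$ has covariance $(R-r)V$ with $v$. Its variance is at most $(R-r)V$, because each cross term equals $-h^TK_rh\le0$. Apply Cauchy–Schwarz.

For (b), by continuity we may take $G$ positive definite. Condition on the first $j\le R-2$ labels, and call the next two $x,y$. Let $G_0,G_x,G_{xy}$ be the successive conditional means of $G$. By exchangeability, minus the conditional second difference equals

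$$\mathbb E_j\operatorname{tr}G_{xy}\big(\log G_{xy}-\log G_x-\log G_y+\log G_0\big).$$

Klein's inequality and Lieb's three-matrix inequality [17] bound this below by

$$\operatorname{tr}G_0-\mathbb E_j\operatorname{tr}e^{\log G_x-\log G_0+\log G_y}\ge\operatorname{tr}G_0-\mathbb E_j\langle G_x,G_y\rangle_{G_0}.$$

Since $\langle G_0,G_0\rangle_{G_0}=\operatorname{tr}G_0$, the last expression is $\sum_{x,y}K_j(x,y)\langle G_x,G_y\rangle_{G_0}\ge0$. □

Using (b) one ball at a time would cost a factor $\log k$, because a single ball contributes a covariance of order $1/k$. The following theorem works with blocks of $d$ balls and has a constant independent of $d$.

**Theorem 5.2 (Block entropy inequality).** *Let $0<\alpha<1/2$ and $0<\lambda\le1$. Let $v$ be a symmetric vector-valued function of $X_1,\dots,X_R$ with $|v|\le1/2$ and $\mathbb Evv^T\preceq\lambda I$. Put $v_r=\mathbb E_rv$ and $U_r=\operatorname{Cov}_r(v_{r+1})$. If $d$ is a power of two with $2d\le R+1$, then*

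$$\mathbb E|v_{R-d+1}|^2\le\frac{C_\alpha R}{d\log(e/\lambda)}\,B,\qquad B=\mathbb E|v|^{2-2\alpha}+\max_{1\le j\le d}\mathbb E\operatorname{tr}\big[(jU_{R-j})^{1-\alpha}\big], \tag{10}$$

*where $C_\alpha$ depends only on $\alpha$.*

*Proof.* For each power of two $b\le d$, define the local entropy

$$\Sigma_b=\mathbb ES\big(\mathbb E_{R-2b+1}[v_{R-b+1}v_{R-b+1}^T]\big).$$

We claim that $\Sigma_b\le C_\alpha B$. On $[0,1]$ we have $\eta(x)\le C_\alpha x^{1-\alpha}$. By Jensen's inequality, $\mathbb E\eta(|v_r|^2)\le C_\alpha B$ for every $r$. Subadditivity gives

$$\Sigma_1=\mathbb ES(v_{R-1}v_{R-1}^T+U_{R-1})\le C_\alpha B.$$

The claim will therefore follow from the recursion

$$\Sigma_{2b}\le C_\alpha B+\tfrac12\Sigma_b\qquad(2b\le d). \tag{11}$$

To prove (11), put $r=R-2b+1$ and

$$F=v_rv_r^T,\qquad F'=\mathbb E_r[v_{r+b}v_{r+b}^T],\qquad G=F+\tfrac1{10}F'.$$

These are symmetric functions of the first $r$ labels, $G\preceq I$, and $\mathbb ES(F')=\Sigma_b$. A bar denotes $\mathbb E_{r-1}$. Monotonicity and Lemma 5.1(b) give

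$$\Sigma_{2b}\le\mathbb ES(\mathbb E_{r-2b}G)\le\mathbb ES(G)+2b\,\mathbb E\big[S(\bar G)-S(G)\big]. \tag{12}$$

By subadditivity, $\mathbb ES(G)\le C_\alpha B+\Sigma_b/10$.

For the last term of (12), apply (9) conditionally. With $G_s=(1-s)\bar G+sG$, use

$$\|G-\bar G\|_{G_s}^2\le2\|F-\bar F\|_{G_s}^2+\tfrac15\|F'-\bar F'\|_{(1-s)\bar F'+sF'}^2. \tag{13}$$

By (9), the second summand integrates to $\frac15\mathbb E[S(\bar F')-S(F')]$. Lemma 5.1(b), applied to $v_{r+b}v_{r+b}^T$, bounds this by $\Sigma_b/(5b)$.

For the first summand, put $w=v_{r-1}$, $\xi=v_r-w$ and $U=U_{r-1}$. Then

$$\bar F=ww^T+U,\qquad F-\bar F=\xi v_r^T+w\xi^T-U.$$

Lemma 5.1(a) gives $\bar F'\succeq bU$; this is the reason for adding $F'$. Consequently the resolvent $\mathsf R=(G_s+tI)^{-1}$ satisfies

$$\mathsf R\preceq\mathsf R_0:=\big(\tfrac1{10}(1-s)bU+tI\big)^{-1},$$

and $\mathsf R_0$ depends only on the first $r-1$ labels.

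Let $s_*=\min\{s,1-s\}$. Each of $v_rv_r^T$, $ww^T$ and $U$ is at most $I$ and at most $G_s/s_*$. Hence

$$\max\big\{v_r^T\mathsf Rv_r,\ w^T\mathsf Rw,\ \|U^{1/2}\mathsf RU^{1/2}\|\big\}\le\frac1{s_*+t}\le s_*^{\alpha-1}t^{-\alpha}.$$

For a rank-one matrix $xy^T$, the integrand defining $\|xy^T\|_{G_s}^2$ is $(x^T\mathsf Rx)(y^T\mathsf Ry)$. For $U$, it is at most $\|U^{1/2}\mathsf RU^{1/2}\|\operatorname{tr}(U\mathsf R)$. Since $\mathbb E_{r-1}\xi\xi^T=U$, we obtain

$$\begin{aligned}\mathbb E_{r-1}\|F-\bar F\|_{G_s}^2&\le9s_*^{\alpha-1}\int_0^\infty t^{-\alpha}\operatorname{tr}(U\mathsf R_0)\,dt\\&=\frac{C_\alpha}b\,s_*^{\alpha-1}(1-s)^{-\alpha}\operatorname{tr}\big[(bU)^{1-\alpha}\big].\end{aligned}$$

This is integrable against $(1-s)\,ds$. As $U=U_{R-2b}$, the first summand of (13) contributes at most $C_\alpha B/b$. Substitution in (12) gives (11), because $\frac1{10}+\frac25=\frac12$.

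Finally put $r=R-d+1\ge d$. The entropy profile of $v_rv_r^T$ is concave and nonnegative, so $S(\mathbb Ev_rv_r^T)\le(r/d)\Sigma_d$. On the other hand, $\mathbb Ev_rv_r^T\preceq\lambda I$ gives $S(\mathbb Ev_rv_r^T)\ge\log(e/\lambda)\,\mathbb E|v_r|^2$. □

## 6 Concentration of the predictive law

Assume $D\ne0$, and put

$$L=\log(e/\|D\|),\qquad \phi(x)=\min\{x,\sqrt x\}.$$

The function $\phi$ is concave and increasing, with $\phi(ax)\le a\phi(x)$ for $a\ge1$. We show that the predictive law rarely moves far while many more than $k/L$ balls remain hidden.

**Proposition 6.1 (One block).** *Let $2\le n\le k$, and suppose that $\Lambda=nL/k\ge1$. Put $r_0=k-n$, $r_1=k-\lceil n/2\rceil$ and $Z=\mathbb E\phi(Y_{r_0})$. Then*

$$\mathbb P\Big\{\max_{r_0\le r\le r_1}n|M_r|^2>\Lambda^{-4}\Big\}\le C\Lambda^{-4}Z. \tag{14}$$

*Proof.* Put $R=k-\lceil n/4\rceil$. For $r_0\le r\le s\le R$, equation (5) gives

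$$\mathbb E_rK_s\preceq4K_r,\qquad \operatorname{Cov}_r(\pi_s)\preceq3K_r,\qquad \mathbb E_r|M_s|^2\le2W_r. \tag{15}$$

*Truncation.* Let $\Theta$ be the radial projection onto the ball of radius $\Lambda^{10}$, minus the radial projection onto the ball of radius $\Lambda^{-2}/3$. This map is 2-Lipschitz and has the form $\Theta(x)=\vartheta(x)x$ with $0\le\vartheta\le1$. Moreover,

$$|\Theta(x)|\le\min\{\Lambda^{10},3\Lambda^2|x|^2\},\qquad |\Theta(x)-x|\le\tfrac13\Lambda^{-2}+\Lambda^{-10}|x|^2. \tag{16}$$

Set $v=\Theta(\sqrt nM_R)/(2\Lambda^{10})$, and define $v_r,U_r$ as in Theorem 5.2. By (15), (16) and (5),

$$|v|\le\tfrac12,\qquad \mathbb E|v|\le\mathbb E\min\{1,3Y_{r_0}\}\le3Z,\qquad \mathbb Evv^T\preceq\frac n4\,\frac R{n_R}\,\frac D{k-1}\preceq D. \tag{17}$$

*A trace-norm bound for the increments.* We claim that

$$\operatorname{tr}\big[(nU_r)^{1/2}\big]\le CY_r\qquad(r_0\le r<R). \tag{18}$$

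Write $U_r=TT^T$, where $T=\mathbb E_r[v(e_{X_{r+1}}-\pi_r)^T]\Pi_r^{-1/2}$. Since $v$ is symmetric, $X_{r+1}$ may be replaced by $X_R$ in this formula. Let $u=\sqrt nM_{R-1}$, and let $u+\xi_i$ be the value of $\sqrt nM_R$ when $X_R=i$; put $\xi_i=0$ if that label is impossible. Then

$$2\Lambda^{10}T=\mathbb E_r\big[\Theta(u)(\pi_{R-1}-\pi_r)^T\big]\Pi_r^{-1/2}+\mathbb E_r[T']\big(I-\sqrt{\pi_r}\sqrt{\pi_r}^{\,T}\big),$$

where $T'$ has columns $\pi_{R-1}(i)\big(\Theta(u+\xi_i)-\Theta(u)\big)/\sqrt{\pi_r(i)}$.

The first term is an average of rank-one matrices. By Cauchy–Schwarz, (15) and (6), its trace norm is at most $\sqrt{2nW_r}\sqrt{3W_r}$.

For the second term, let $\Gamma$ have columns $\pi_{R-1}(i)\xi_i/\sqrt{\pi_r(i)}$. By (4),

$$\Gamma=-\sqrt n\,Q^{-1/2}K_{R-1}\Pi_r^{-1/2}.$$

Every column of $T'-\Gamma\operatorname{diag}(\vartheta(u+\xi_i))$ is a multiple of $u$, so this difference has rank at most one. Its Frobenius norm is at most $3\|\Gamma\|_2$, by the Lipschitz bound. Hence, using $K_{R-1}\succeq0$,

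$$\|T'\|_1\le4\|\Gamma\|_1\le4\sqrt{n\operatorname{tr}(Q^{-1}K_{R-1})\operatorname{tr}(\Pi_r^{-1}K_{R-1})}.$$

Cauchy–Schwarz, (15) and (6) now give $\mathbb E_r\|T'\|_1\le16\sqrt nW_r$. Since $n\le4n_r$, this proves (18).

*Iteration.* Let $d$ be the largest power of two not exceeding $1+(R-r_1)/100$. The inequalities $n/4-1\le R-r_1\le r_1$ and $r_1\ge1$ show that $n/800\le d\le r_1$. Put

$$R_i=R-i(d-1)\ge r_1,\qquad \beta_i=\mathbb E|v_{R_i}|^2\qquad(0\le i\le100).$$

For $i<100$, apply Theorem 5.2 to $v_{R_i}$ with $\alpha=1/400$ and $\lambda=\|D\|$. We bound the two terms of $B$. By Hölder's inequality and (17),

$$\mathbb E|v_{R_i}|^{2-2\alpha}\le\mathbb E|v_{R_i}|^{2-4\alpha}\le\beta_i^{1-4\alpha}(3Z)^{4\alpha}.$$

For $1\le j\le d$, put $r=R_i-j\ge r_0$, $x=\operatorname{tr}(jU_r)$ and $y=\operatorname{tr}[(jU_r)^{1/2}]$. Lemma 5.1(a) gives $x\le1$ and $\mathbb Ex\le\beta_i$. Also $x\le y^2$, so $\sqrt{xy}\le\phi(y)$. Hölder's inequality for the eigenvalues yields

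$$\operatorname{tr}\big[(jU_r)^{1-\alpha}\big]\le x^{1-2\alpha}y^{2\alpha}\le x^{1-4\alpha}\phi(y)^{4\alpha}.$$

By (18), Lemma 3.2 and concavity, $\mathbb E\phi(y)\le C\mathbb E\phi(Y_r)\le CZ$. Thus $B\le C\beta_i^{0.99}Z^{0.01}$, and (10) becomes

$$\beta_{i+1}/Z\le C\Lambda^{-1}(\beta_i/Z)^{0.99}.$$

Since $\beta_0\le3Z$ and $\sum_{i=0}^{99}0.99^i>28$, it follows that

$$\mathbb E|v_{r_1}|^2\le\beta_{100}\le C\Lambda^{-28}Z. \tag{19}$$

*Removing the truncation.* Taking conditional expectations in (16) gives

$$\sqrt n|M_r|\le2\Lambda^{10}|v_r|+\tfrac13\Lambda^{-2}+\Lambda^{-10}\mathbb E_r[n|M_R|^2].$$

On the event in (14), some $r\in[r_0,r_1]$ therefore satisfies $|v_r|>\Lambda^{-12}/6$ or $\mathbb E_r[n|M_R|^2]>\Lambda^8/3$. By Doob's inequality and (19), the first alternative has probability at most $C\Lambda^{-4}Z$. By Doob's inequality conditional on the first $r_0$ labels and (15), the second has probability at most

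$$\mathbb E\min\{1,6\Lambda^{-8}Y_{r_0}\}\le6\Lambda^{-4}Z.\qquad\square$$

## 7 The Hellinger bound

We follow the predictive law until about $k/L$ balls remain. Proposition 6.1 keeps the mean of $W_r$, suitably stopped, within a factor two of $W_0$. The remaining balls then have deficit trace of order $\operatorname{tr}D/L$, and Proposition 4.2 applies to them.

*Proof of Theorem 2.1.* Let $\Lambda_*\ge1$ be a large absolute constant. If $D=0$ or $L<\Lambda_*$, the result follows from Theorem 2.2. Otherwise define

$$N_0=k,\qquad N_{j+1}=\lceil N_j/2\rceil,\qquad t_j=k-N_j,\qquad \Lambda_j=N_jL/k.$$

Let $\ell\ge1$ be the first index with $N_\ell=1$ or $\Lambda_\ell<\Lambda_*$. For $j<\ell$ we have $\Lambda_{j+1}\le\frac23\Lambda_j$. Put $z=kW_0/L\le3\operatorname{tr}D/L$, so that $N_jW_0=\Lambda_jz$.

Let $\sigma$ be the first time $r$ such that $t_j<r\le t_{j+1}$ and $N_j|M_r|^2>\Lambda_j^{-4}$ for some $j<\ell$. Put $\sigma=\infty$ if there is no such time. Define

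$$P_j=\mathbb P\{t_j<\sigma\le t_{j+1}\},\qquad Z_j=\mathbb E\phi(Y_{t_j}),$$

$$E_j=\mathbb E|M_{\sigma\wedge t_j}|^2,\qquad w_j=\mathbb EW_{\sigma\wedge t_j}=W_0+2E_j.$$

The last identity follows from (6), and $w_j$ is nondecreasing. We claim that, for $j<\ell$,

$$P_j\le C\Lambda_j^{-4}Z_j, \tag{20}$$

$$Z_j\le N_jw_j+\sum_{i<j}\sqrt{2N_iw_{i+1}P_i}, \tag{21}$$

$$E_{j+1}-E_j\le2\Lambda_j^{-2}w_{j+1}+12P_j/N_j. \tag{22}$$

Inequality (20) is Proposition 6.1. For (21), use $\phi(Y_{t_j})\le N_jW_{t_j}$ on $\{\sigma>t_j\}$. On $\{t_i<\sigma\le t_{i+1}\}$ with $i<j$, Lemma 3.2 gives $\mathbb E_\sigma\phi(Y_{t_j})\le\sqrt{2N_iW_\sigma}$. Now apply Cauchy–Schwarz.

For (22), put $\sigma'=\sigma\wedge t_{j+1}$, so that $E_{j+1}-E_j=\mathbb E\sum_{t_j\le r<\sigma'}g_r$. Let $\rho$ be the first $r\ge t_j$ with $N_jW_r>\Lambda_j^{-2}$. Before $\rho$, (6) gives $g_r\le\Lambda_j^{-2}W_r/N_j$. These terms contribute at most $\Lambda_j^{-2}w_{j+1}$. By optional stopping, the other terms contribute at most $\mathbb E[|M_{\sigma'}|^2;\rho<\sigma']$.

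If $\sigma>t_{j+1}$, then $|M_{\sigma'}|^2\le\Lambda_j^{-4}/N_j$. If $t_j<\sigma\le t_{j+1}$, then $|M_{\sigma-1}|^2\le1/N_j$, and (7) gives $|M_\sigma|^2\le12/N_j$. Finally, Doob's inequality for the submartingale $W_{r\wedge\sigma}$ gives $\mathbb P\{\rho<\sigma'\}\le N_j\Lambda_j^2w_{j+1}$. This proves (22).

We next show by induction that

$$Z_j\le4N_jW_0,\qquad w_{j+1}\le2W_0\qquad(j<\ell). \tag{23}$$

Assume (23) for all indices below $j$. By (20), the sum in (21) is at most $C\sum_{i<j}z/\Lambda_i\le Cz/\Lambda_*$. For large $\Lambda_*$ this is at most $2\Lambda_jz$, which proves the bound on $Z_j$. Summing (22), and using (20) and $W_0\le w_{j+1}$, then gives

$$E_{j+1}\le\sum_{i\le j}\big(2\Lambda_i^{-2}w_{j+1}+C\Lambda_i^{-4}W_0\big)\le C\Lambda_j^{-2}w_{j+1}.$$

For large $\Lambda_*$ it follows that $w_{j+1}\le W_0+\frac12w_{j+1}$. This closes the induction and fixes $\Lambda_*$. We have also obtained

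$$\mathbb P\{\sigma<\infty\}\le C\sum_{j<\ell}\Lambda_j^{-3}z\le Cz,\qquad \sum_{j<\ell}N_jE_{j+1}\le C\sum_{j<\ell}\Lambda_j^{-1}z\le Cz. \tag{24}$$

Put $\tau=\sigma\wedge t_\ell$. Keep the true labels through time $\tau$, and draw all later labels independently from $\pi_\tau$. Let $\nu$ be the resulting count law. By Proposition 4.2, (23) and (24),

$$\mathrm{TV}(\mathcal L(A),\nu)\le\mathbb E\delta_\tau\le\mathbb P\{\sigma<\infty\}+\tfrac73(N_\ell-1)w_\ell\le Cz.$$

Here either $N_\ell=1$ or $N_\ell W_0<\Lambda_*z$.

The predictive laws of the modified sequence are $\pi_{r\wedge\tau}$. Data processing, the chain rule and $\mathrm{KL}\le\chi^2$ give

$$\mathrm{KL}(\nu\|\operatorname{Mult}(k,q))\le\sum_{r=0}^{k-1}\mathbb E|M_{r\wedge\tau}|^2\le\sum_{j<\ell}N_jE_{j+1}\le Cz.$$

The triangle inequality for $\mathrm H$ completes the proof. □

## 8 A matching lower bound

**Proposition 8.1 (Prescribed spectra).** *Let $m\ge2$ and $\lambda_1,\dots,\lambda_{m-1}\in(0,1)$. There is a sequence of Lorentzian count laws on $m$ categories whose deficit spectra converge to $(\lambda_1,\dots,\lambda_{m-1},0)$, and for which*

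$$\liminf\mathrm H^2(\mathcal L(A),\operatorname{Mult}(k,q))\ge c\min\Big\{1,\sum_j\frac{\lambda_j}{\log(e/\lambda_j)}\Big\}.$$

*Consequently, for $0<\lambda\le1$, the supremum of $\mathrm H^2$ over all Lorentzian count laws on $m$ categories with $\|D\|\le\lambda$ is within absolute constant factors of $\min\{1,m\lambda/\log(e/\lambda)\}$.*

*Proof.* Let $\gamma$ be the standard Gaussian law on $\mathbb R^{m-1}$. Take the vertices $\zeta_1,\dots,\zeta_m$ of a centered regular simplex with $m^{-1}\sum_i\zeta_i\zeta_i^T=I$, and put $x(a)=k^{-1/2}\sum_ia_i\zeta_i$. Let $\Phi$ be even, smooth and uniformly convex, with bounded second and third derivatives. Consider the law

$$p_a\propto e^{-\Phi(x(a))}\Big/\prod_ia_i!,\qquad |a|=k.$$

For $|b|=k-2$, the Hessian of $\partial^bp$ has entries proportional to $e^{-\Phi(x(b+e_i+e_j))}$. After a positive diagonal congruence, these entries are

$$1-k^{-1}\zeta_i^T\nabla^2\Phi(x(b))\zeta_j+O(k^{-3/2}),$$

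uniformly in $b$. For large $k$ this matrix is negative definite on $\mathbf 1^\perp$, so it has exactly one positive eigenvalue. The support is the full simplex, and $p$ is Lorentzian by [5, Theorem 2.25].

By the central limit theorem, $x(A)$ converges weakly to $\mu\propto e^{-\Phi}\gamma$. Its first two moments also converge, since $(1+|x|^2)e^{-\Phi}$ is bounded. As $\mu$ is centered, $\sqrt k(q-\mathbf 1/m)\to0$. Hence the image of $\operatorname{Mult}(k,q)$ under $x$ converges to $\gamma$. The spectrum of $D$ converges to that of $I-\operatorname{Cov}(\mu)$, with a zero appended.

Now let $\mathcal B$ be a symmetric convex body. Take $\Phi$ to be $|x|^2/s$ plus an even mollification of $s\operatorname{dist}(x,\mathcal B)^2$ at scale $1/s$, and let $s\to\infty$. A diagonal sequence gives the same conclusions for $\mu=\gamma(\cdot\mid\mathcal B)$. Hellinger distance is weakly lower semicontinuous, so

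$$\liminf\mathrm H^2\ge1-\sqrt{\gamma(\mathcal B)}. \tag{25}$$

Choose $\mathcal B=\prod_j[-s_j,s_j]$, the example used in [9, Example 15]. Let $\epsilon_j$ be the standard normal probability of $\{|x|>s_j\}$. The limiting eigenvalues are

$$\sqrt{2/\pi}\,s_je^{-s_j^2/2}/(1-\epsilon_j),$$

and $s_j$ can be chosen to make this equal to $\lambda_j$. Mills' ratio gives $\epsilon_j\ge c\lambda_j/\log(e/\lambda_j)$. Since $\gamma(\mathcal B)=\prod_j(1-\epsilon_j)$, the first assertion follows. For the second, take every $\lambda_j=\lambda/2$ and compare with Theorem 2.1. □

For a general $\mathcal B$, (2) and (25) give $1-\gamma(\mathcal B)\le C\operatorname{tr}\Delta/\log(e/\|\Delta\|)$, where $\Delta=I-\operatorname{Cov}(\mu)$. This Gaussian limit of Theorem 2.1 is the inequality of [9, Theorem 26] without the square root.

## 9 Consequences and scope

The theorems extend to counts with a random total. Let $\mu$ be a law on $\mathbb N^m$ with downward closed support, and put $c_a=\mu(a)\prod_ia_i!$. Following Chen and Wang [7], call $\mu$ *ultra-log-concave* if

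$$\big(c_{a+e_i}c_{a+e_j}-c_ac_{a+e_i+e_j}\big)_{i,j}\succeq0\qquad\text{for all }a. \tag{26}$$

They show that this is equivalent to strong log-concavity of the generating function.

**Corollary 9.1 (Poisson approximation).** *Let $B$ be ultra-log-concave, with positive means and finite variances. Then*

$$\mathrm{TV}\Big(\mathcal L(B),\bigotimes_i\operatorname{Poi}(\mathbb EB_i)\Big)\le\frac72\sum_i\Big(1-\frac{\operatorname{Var}B_i}{\mathbb EB_i}\Big).$$

*The bound (2) also holds for these two laws, with $D_{ij}=\mathbf 1_{i=j}-\operatorname{Cov}(B_i,B_j)/\sqrt{\mathbb EB_i\,\mathbb EB_j}$.*

*Proof.* With $\mu=\mathcal L(B)$, consider

$$\sum_{|a|\le k}\mu(a)z^a\frac{(ky)^{k-|a|}}{(k-|a|)!}.$$

By (26) and a Schur complement, each nonzero quadratic derivative has exactly one positive eigenvalue. By downward closure, every variable $z_i$ that occurs in a derivative of degree at least two shares a monomial with $y$. No such derivative is therefore a sum of two nonzero polynomials in disjoint variables. These two properties make the polynomial Lorentzian [2, Theorem 3.2].

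Its law weights $\mu(a)$ by $k(k-1)\cdots(k-|a|+1)/k^{|a|}$, which increases to one. Thus the first $m$ counts converge to $B$ in total variation, with their first two moments. The corresponding multinomial coordinates converge to the Poisson product. The deficits converge to the stated matrix with a zero row and column added. Pass to the limit in (2) and (3). □

The first bound uses only the marginal means and variances. For independent categorical summands, Barbour [3] proved a bound of this form with a logarithmic factor, which Roos [18] removed. Corollary 9.1 requires no independence.

**Corollary 9.2 (Testing multinomiality).** *Suppose that $q$ is supplied. For every $k$, $O(m/\varepsilon^2)$ independent counts distinguish $\operatorname{Mult}(k,q)$ from all Lorentzian laws with mean $kq$ at total-variation distance at least $\varepsilon$ from it, with both errors at most $1/3$. For even $m$ and $\varepsilon<1/2$, this order is necessary already at degree two.*

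*Proof.* The statistic $f(A)=k-1-k^{-1}\sum_iA_i(A_i-1)/q_i$ has mean $\operatorname{tr}D$. Put $B=A-e_{X_1}$. The down-up inequality $\operatorname{Var}f(A)\le k\,\mathbb E\operatorname{Var}(f(A)\mid B)$ of [22, Lemma 4.1] gives

$$\operatorname{Var}f(A)\le\frac4k\,\mathbb E\big(B_{X_1}/q_{X_1}-(k-1)\big)^2.$$

Given $X_1=i$, the variable $B_i$ has mean $(k-1)q_i(1-\kappa_0(i,i))$, and its variance is at most its mean. Hence $\operatorname{Var}f(A)\le4(m+\operatorname{tr}D)\le8m$.

The mean of $f(A)$ is zero under the null. By Theorem 2.2 it is at least $2\varepsilon/7$ under every alternative. Chebyshev's inequality proves the upper bound. The lower bound is [22, Proposition 8.1] with $\rho=2\varepsilon$, since the alternatives constructed there lie at distance $\rho/2$ from the null. □

Theorem 2.1 also applies directly to the confidence bound $U\ge\|D\|$ of [22, Theorem 2.1]. When $U\le1$, it certifies $\mathrm H^2\le CmU/\log(e/U)$. Proposition 8.1 shows that no degree-uniform certificate based only on $m$ and $U$ has a better order.

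The constant in (2) is large and has not been optimized. Two refinements remain open. We do not know whether $7/2$ in (3) can be lowered to the real-stable value one. We also do not know whether the right side of (2) can be replaced by $C\sum_j\lambda_j/\log(e/\lambda_j)$, summed over the eigenvalues of $D$, in analogy with Talagrand's inequality [23]. By Proposition 8.1, that bound would be optimal for every spectrum.

## Statements and Declarations

**Data and materials availability.** No data or numerical computations are used.

**AI assistance.** The results were derived, and the text was written, by Claude, an AI system made by Anthropic.

## References

[1] N. Anari, F. Koehler and T.-D. Vuong, Trickle-down in localization schemes and applications, *Proceedings of the 56th ACM Symposium on Theory of Computing* (2024).

[2] N. Anari, K. Liu, S. Oveis Gharan and C. Vinzant, Log-concave polynomials III: Mason's ultra-log-concavity conjecture for independent sets of matroids, *Proceedings of the American Mathematical Society* **152** (2024), 1969–1981.

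[3] A. D. Barbour, Stein's method and Poisson process convergence, *Journal of Applied Probability* **25A** (1988), 175–184.

[4] A. D. Barbour and P. Hall, On the rate of Poisson convergence, *Mathematical Proceedings of the Cambridge Philosophical Society* **95** (1984), 473–480.

[5] P. Brändén and J. Huh, Lorentzian polynomials, *Annals of Mathematics* **192** (2020), 821–891.

[6] Y. Chen and R. Eldan, Localization schemes: a framework for proving mixing bounds for Markov chains, *Proceedings of the 63rd IEEE Symposium on Foundations of Computer Science* (2022).

[7] Z. Chen and S. Wang, High-dimensional ultra-log-concave distributions (2026). arXiv:2609.23994.

[8] T. A. Courtade and M. Fathi, Stability of the Bakry–Émery theorem on $\mathbb R^n$, *Journal of Functional Analysis* **279** (2020), 108523.

[9] A. De, S. Nadimpalli and R. A. Servedio, Convex influences. arXiv:2109.03107. Numbering refers to the version published in December 2026.

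[10] G. De Philippis and A. Figalli, Rigidity and stability of Caffarelli's log-concave perturbation theorem, *Nonlinear Analysis* **154** (2017), 59–70.

[11] W. Ehm, Binomial approximation to the Poisson binomial distribution, *Statistics & Probability Letters* **11** (1991), 7–16.

[12] E. Ercan, Lorentzian entropy, subgaussian matrix concentration, and sharp functional inequalities for all matroids (2026). arXiv:2611.00626.

[13] D. Falik and A. Samorodnitsky, Edge-isoperimetric inequalities and influences, *Combinatorics, Probability and Computing* **16** (2007), 693–712.

[14] J. Kahn, G. Kalai and N. Linial, The influence of variables on Boolean functions, *Proceedings of the 29th IEEE Symposium on Foundations of Computer Science* (1988), 68–80.

[15] I. Kortchemski, A total variation threshold for the first coordinates of uniform parking functions via Lorentzian polynomials (2026). arXiv:2610.40082.

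[16] J. Lee and J. Seo, Antiferromagnetic models are clique-minimizing (2026). arXiv:2608.17920.

[17] E. H. Lieb, Convex trace functions and the Wigner–Yanase–Dyson conjecture, *Advances in Mathematics* **11** (1973), 267–288.

[18] B. Roos, On the rate of multivariate Poisson convergence, *Journal of Multivariate Analysis* **69** (1999), 120–134.

[19] B. Roos, Closeness of convolutions of probability measures, *Bernoulli* **16** (2010), 23–50.

[20] R. Rossignol, Threshold for monotone symmetric properties through a logarithmic Sobolev inequality, *Annals of Probability* **34** (2006), 1707–1725.

[21] S. Schubr, Covariance-spectrum certificates for homogeneous stable count laws, edition 9. Luminary Research Archive, November 2026. doi:10.5281/zenodo.24472412. Cited as quoted in [22].

[22] S. Schubr, Degree-uniform covariance-deficit estimation for Lorentzian count laws, edition 6, November 26, 2026.

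[23] M. Talagrand, On Russo's approximate zero-one law, *Annals of Probability* **22** (1994), 1576–1587.
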